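# Unconditional Time Lower Bounds for Optimal Stopping of Independent Markov Chains and Applications to Remapping in Parallel Computing

Claude

*Autonomous unpublished manuscript*

**Abstract** Motivated by the question of when to remap a bulk synchronous computation, this paper studies optimal stopping of $r$ independent Markov chains with $m$ states each. The Q-table of this problem has $m^r$ rows. We prove, without any unproved complexity assumption, that for every $r\ge2$, every $\delta>0$, and every rational discount factor in $(0,1)$, no deterministic multitape Turing machine finds the exactly optimal action at one given state in time $O(m^{r-\delta})$. The bound holds even for additive costs and a common transition matrix with entries in $\{0,1/2,1\}$. When $r$ is part of the input, the problem is EXPTIME-complete, and approximating the optimal cost to exponential accuracy is PSPACE-hard. We also construct two independent countable-state chains for which no optimal stationary policy is computable.

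**Keywords** Optimal stopping · Remapping · Q-functions · Curse of dimensionality · Computational complexity

## 1 Introduction

Prompted by load balancing in parallel computing, this paper asks whether the curse of dimensionality can be avoided when the components of a system are independent and the only decision is when to stop. For exact deterministic computation, we show that it cannot.

In a bulk synchronous computation, the processors meet at a barrier after every step. As their workloads drift apart, time is lost in waiting. A remapping restores the balance at a price, and one must decide when to pay it. Nicol and Saltz [1] proposed a heuristic for this decision, and Yin, Xu, and Wang [2] treated it by stochastic control. In [3], the latter authors describe optimal remapping as computationally intractable in general, point to the dimension caused by the many processors, and turn to Q-learning.

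Tabular Q-learning dispenses with the transition matrix, but it still keeps values for all $m^r$ joint states. A large table does not by itself make a problem hard. Classical multiarmed bandits also have exponentially many joint states, yet they are solved by an index rule [4]. Remapping looks no harder, since the controller does not influence the workloads before it stops them. Moreover, at run time it needs only one decision at one state.

Known hardness results do not settle the matter. Explicitly given Markov decision processes are P-complete [5]. Succinctly described ones [6] and controlled queueing networks [7] are EXPTIME-complete, and restless bandits are PSPACE-hard [7]. In all these problems, the controller steers the state. Pricing options compounded to unbounded depth is PSPACE-hard [8], but that result does not concern explicit independent chains. The bounds of [9] count queries to an unknown model. Closest in method are the unconditional bounds $n^{\Omega(k)}$ for pebble games [10, 11] and for intersections of automata [12]. We follow these works in using the time hierarchy theorem.

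We prove that one exactly optimal remapping decision cannot be computed in time $O(m^{r-\delta})$ on a deterministic multitape Turing machine. The exponent is that of the whole Q-table, although for fixed $r$ the input has length only $O(m\log m)$. To our knowledge, this is the first unconditional bound of this kind for optimal stopping. It holds for additive costs, in which case the common stopping time is the only link between the chains.

The result concerns worst-case chains and exact optimality. Monte Carlo methods reach a fixed accuracy without enumerating states [13], and for a fixed discount factor their cost can be polynomial in the inverse accuracy [14]. We show that a deterministic cost polynomial in the input length and the number of correct digits would imply P = PSPACE.

The paper proceeds as follows. Section 2 formulates the problem. Section 3 proves the main theorem. Section 4 treats approximation, rapidly mixing chains, undiscounted costs, general two-action models, and countable state spaces. Section 5 closes with some remarks.

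## 2 Remapping Problems

There are $r\ge2$ processors, each with a state in $\{0,\dots,m-1\}$. A processor in state $y$ has a nonnegative integer workload $w(y)$. At each step, the controller observes $x=(x_1,\dots,x_r)$ and chooses an action $d\in\{0,1\}$.

If $d=0$, it pays $c(x)$, and the processors move independently according to a common stochastic matrix $P$. If $d=1$, it remaps: it pays $K>0$, and the system enters a cost-free absorbing state, as in [3, Remark 3.4]. The running cost is one of

$$
c(x)=\max_i w(x_i),\qquad c(x)=\sum_i\Big[\max_j w(x_j)-w(x_i)\Big],\qquad c(x)=\sum_i w(x_i). \tag{1}
$$

We call these the duration, the idle time, and the total work.

Unless stated otherwise, one of these costs and a rational discount factor $\beta\in(0,1)$ are fixed. The optimal cost $J^*$ and the Q-function form the unique bounded solution of

$$
Q(x,0)=c(x)+\beta\sum_y\prod_{i=1}^rP(x_i,y_i)\,J^*(y),\qquad Q(x,1)=K,\qquad J^*(x)=\min_dQ(x,d). \tag{2}
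$$

An instance lists the nonzero entries of $P$, the workloads, the fee $K$, and one joint state $x$. All numbers are rational and written in binary. The *remapping problem* is to decide whether $Q(x,0)<Q(x,1)$.

**Remark 2.1** A model in which remapping restarts the processors from a prescribed state contains ours, since that state may be absorbing with zero workload. Our lower bounds therefore apply to that model too.

By a machine we mean a deterministic multitape Turing machine. We use the time hierarchy theorem [15] in the following form. If $T_2$ is time constructible, $T_1(n)\ge n$, and $T_1\log T_1=o(T_2)$, then some language is decided by a machine in time $O(T_2)$ and by no machine in time $O(T_1)$.

## 3 Complexity Analysis

This section establishes the lower bound. It holds already for instances satisfying the following conditions.

(A1) Every entry of $P$ is $0$, $1/2$, or $1$.

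(A2) The workloads are at most $C$, and $K$ is an integer not exceeding $Cr$.

(A3) At the given state, $Q(x,0)\ne Q(x,1)$.

**Remark 3.1** Under (A1), a transition of a processor takes one toss of a fair coin. Condition (A2) excludes difficulty hidden in large numbers, and (A3) excludes difficulty caused by a tie at the given state. For fixed $r$, such an instance has length $O(m\log m)$.

**Theorem 3.1** *There is a constant $C$, depending only on $\beta$, for which the following assertions hold.*

(a) *For every $r\ge2$ and $\delta>0$, no machine solves the remapping problem in time $O(m^{r-\delta})$ on all instances with $r$ processors that satisfy* (A1)–(A3).

(b) *With $r$ part of the input, the remapping problem is EXPTIME-complete. It remains EXPTIME-hard under* (A1)–(A3).

The proof rests on three lemmas. The first represents a computation of length about $2^L$ by a circuit whose gates have addresses of about $L$ bits. The second evaluates the circuit by sums and positive parts. The third divides an address among $r$ independent processors. To obtain the full exponent $r$, we never store a second address. This leads to the following definitions.

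A *sweep* is one pass of a deterministic finite automaton over a word $z\in\{0,1\}^L$, from bit $0$ to bit $L-1$. The automaton may rewrite each bit it reads, and its transition table may depend on the position.

A *sweep circuit* of width $L$ has gates $g=(s,z)$, where $s$ belongs to a finite set and $z\in\{0,1\}^L$. Each gate has a nonnegative integer rank $\rho(g)$ and a value $\operatorname{val}(g)$ in a fixed finite alphabet $\Gamma$. Gates of rank zero are inputs. Every other gate has predecessors $\pi_1g,\dots,\pi_4g$, not necessarily distinct, and a function $F_g:\Gamma^4\to\Gamma$, with

$$
\rho(\pi_kg)\le\rho(\pi_1g)=\rho(g)-1,\qquad \operatorname{val}(g)=F_g\big(\operatorname{val}(\pi_1g),\dots,\operatorname{val}(\pi_4g)\big). \tag{3}
$$

The circuit is described by two automata.

- The first starts from $s$ and leaves $z$ unchanged. After one sweep, it reports whether $g$ is an input, together with $\operatorname{val}(g)$ if it is and $F_g$ if it is not.
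- The second starts from $(s,k)$. In one sweep, it replaces $z$ by the word of $\pi_kg$ and reports the first component of $\pi_kg$.

The description also specifies an output gate $g^*$ and a set $\Gamma_+\subset\Gamma$. The circuit *accepts* if $\operatorname{val}(g^*)\in\Gamma_+$. Its *size* $N\ge L$ is the length of the description, with the transition tables written out.

**Lemma 3.1** *Fix a machine. Given $L$ and an input of length $n$ on which the machine halts in fewer than $2^L$ steps, one can construct, in time polynomial in $n+L$, a sweep circuit of width $L$ that accepts if and only if the machine does. The alphabet depends only on the machine.*

**Remark 3.2** Refreshing tape windows of length about $2^j$ once every $2^j$ steps is the idea of Hennie and Stearns [15] and of Pippenger and Fischer [16]. We give a full construction because the addresses must be updated in place.

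*Proof of Lemma 3.1* Take the tapes to be two-way infinite, with all heads initially at cell $0$ and the input in cells $0,\dots,n-1$ of the first tape. Freeze the configuration after halting. Identify $z$ with an integer in $[0,2^L)$, bit $0$ being least significant.

The gates are the pairs $g=(j,z)$ with $0\le j\le L$. Write $z=t+p$, where $2^j$ divides $t$ and $0\le p<2^j$. The value of $g$ is a record of the machine at time $t$. It contains the control state. For each tape, with head position $h(t)$ and $B=\lfloor h(t)/2^j\rfloor$, it also contains $B\bmod16$ and the symbols in the cells

$$
(B+e)2^j+p,\qquad -4\le e\le4. \tag{4}
$$

These cells are within distance $5\cdot2^j$ of the head. They include every cell congruent to $p$ modulo $2^j$ within distance $4\cdot2^j$ of the head.

The inputs are the gates with $t=0$. Their values depend only on $j$ and $\min(p,n)$, since all recorded cells are blank when $p\ge n$. The output is $(0,2^L-1)$, and $\Gamma_+$ consists of the records with an accepting control state.

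For $t>0$, let $t'$ be the largest multiple of $2^{j+1}$ strictly below $t$. Put

$$
\pi_3g=(j+1,\,t'+p),\qquad \pi_4g=(j+1,\,t'+2^j+p).
$$

If $j\ge1$, put $\pi_1g=\pi_2g=(j-1,\,t+(p\bmod2^{j-1}))$. If $j=0$, put $\pi_2g=(0,t-1)$ and $\pi_1g=(\nu,t-1)$, where $2^\nu$ is the largest power of two dividing $t-1$, with $\nu=L$ when $t=1$. Let $\rho(g)$ be the position of $(t,j)$ in the lexicographic list of pairs with $t\ge1$ and $2^j\mid t$. Then the rank condition in (3) holds.

We next recover the record of $g$ from those of its predecessors. Suppose that $j\ge1$. The control state is contained in the record of $\pi_2g$. For a given tape, set

$$
B^-=\lfloor h(t)/2^{j-1}\rfloor,\qquad B^+=\lfloor h(t')/2^{j+1}\rfloor .
$$

The predecessors supply both numbers modulo $16$. Since $B=\lfloor B^-/2\rfloor$, we know $B$ modulo $8$. Since $t-t'\le2^{j+1}$, we have $-2\le B-2B^+\le3$. These facts determine $B-2B^+$, and hence $B\bmod16$.

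Consider the cell with index $e$ in (4), and let $p_{j-1}$ be bit $j-1$ of $p$. Relative to the record of $\pi_2g$, this cell has index $2e+p_{j-1}-(B^-\bmod2)$. If that index lies in $[-4,4]$, we read the symbol there.

Otherwise, the cell is farther than $2^{j+1}$ from $h(t)$, so its symbol has not changed since time $t'$. It is also within distance $7\cdot2^j$ of $h(t')$, so it appears in the record of $\pi_3g$ or $\pi_4g$. Explicitly, if $B-2B^++e=2u+b$ with $b\in\{0,1\}$, it has index $u$ in the record of $\pi_{3+b}g$.

If $j=0$, apply one machine transition to the record of $\pi_2g$. This gives the control state, the head positions modulo $16$, and the symbols within distance $3$ of the heads at time $t$. The remaining symbols are read from $\pi_3g$ and $\pi_4g$ as before.

Thus $F_g$ depends only on whether $j=0$ and, if not, on $p_{j-1}$. We define it arbitrarily on inconsistent records. One sweep tests whether $t=0$, finds $p_{j-1}$, and computes $\min(p,n)$. Each $\pi_k$ requires at most subtracting a power of two, overwriting one bit, and locating the lowest nonzero bit of the result. This also takes one sweep. Both automata have polynomially many states. □

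A stopping problem compares a continuation value only with a given payoff. It has no maximum of two continuation values, which is the usual source of an OR gate. We replace that operation by a sum of mutually exclusive terms. The use of one signal for each possible gate value is a form of the familiar dual-rail encoding [17].

Given a sweep circuit, form nodes $v=(g,\tau)$. The tag $\tau$ is a letter $\gamma\in\Gamma$, a pattern $\vec\gamma\in\Gamma^4$, or one of the symbols $\mathsf{neg}$, $\mathsf{wait}$, $\mathsf{out}$, $\mathsf{dead}$. For a gate $g$ that is not an input, assign successors as follows.

| Node | Successors |
|---|---|
| $(g,\gamma)$ | all $(g,\vec\gamma)$ with $F_g(\vec\gamma)=\gamma$ |
| $(g,\vec\gamma)$ | $(\pi_kg,\gamma_k)$ for $1\le k\le4$, and $(\pi_kg,\mathsf{neg})$ for $2\le k\le4$ |
| $(g,\mathsf{neg})$ | $(g,\mathsf{wait})$ |
| $(g,\mathsf{wait})$ | $(\pi_1g,\mathsf{neg})$ |

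For every gate, the successors of $(g,\mathsf{out})$ are $(g,\mathsf{neg})$ and two copies of $(g,\gamma)$ for each $\gamma\in\Gamma_+$. All other lists are initially empty. Pad every list with copies of $(g,\mathsf{dead})$ to a common length $D$, a power of two depending only on $\Gamma$.

For an input $g$, set $R(g,\gamma)=1_{\{\operatorname{val}(g)=\gamma\}}$ and $R(g,\mathsf{neg})=-1$. Set $R=0$ elsewhere. Call a node *marked* if its tag is a pattern or $\mathsf{out}$. Let $\sigma_v(y)=\max(y,0)$ at marked nodes and $\sigma_v(y)=y$ at the others.

**Lemma 3.2** *Let $0<\theta<1/D$, and let $W$ be the unique solution of*

$$
W(v)=\sigma_v(H(v)),\qquad H(v)=R(v)+\theta\sum_{u\text{ successor of }v}W(u), \tag{5}
$$

*where successors are counted with multiplicity. Then $H(g^*,\mathsf{out})=\pm\theta^{2\rho(g^*)+1}$, with the positive sign if and only if the circuit accepts.*

*Proof of Lemma 3.2* The system (5) is a contraction in the maximum norm, and $W$ vanishes at dead nodes. Put $A_g=\theta^{2\rho(g)}$. We show by induction on the rank that

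$$
W(g,\gamma)=A_g1_{\{\operatorname{val}(g)=\gamma\}},\qquad W(g,\mathsf{neg})=-A_g. \tag{6}
$$

This is immediate for inputs. For any other gate, the induction hypothesis gives

$$
W(g,\vec\gamma)=\theta\Big[A_{\pi_1g}-\sum_{k=1}^4A_{\pi_kg}1_{\{\operatorname{val}(\pi_kg)\ne\gamma_k\}}\Big]^+ .
$$

By (3), $A_{\pi_kg}\ge A_{\pi_1g}$. Hence this expression equals $\theta A_{\pi_1g}$ for the correct pattern and vanishes for every other pattern. Since $A_g=\theta^2A_{\pi_1g}$, the first identity in (6) follows. The second follows from $W(g,\mathsf{neg})=\theta^2W(\pi_1g,\mathsf{neg})$. Finally,

$$
H(g^*,\mathsf{out})=\theta A_{g^*}\big(2\cdot1_{\{\operatorname{val}(g^*)\in\Gamma_+\}}-1\big).\qquad\square
$$

**Lemma 3.3** *Given a sweep circuit of width $L$ and size $N$, and $2\le r\le L$, one can construct an instance with $r$ processors satisfying* (A1)–(A3) *such that $Q(x,0)<Q(x,1)$ if and only if the circuit accepts. Both $m$ and the construction time are at most $2^{\lceil L/r\rceil}N^{O(1)}$. Moreover,*

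$$
|Q(x,0)-Q(x,1)|\ge2^{-O(L(1+\rho(g^*)))}. \tag{7}
$$

**Remark 3.3** Independent processors cannot exchange bits. In our construction, the receiver guesses the sender's bit. The costs make remapping optimal after a wrong guess, and the expected contribution of wrong guesses is canceled exactly. Communication thus takes place in the value function while the chains remain independent.

*Proof of Lemma 3.3* We divide the proof into four steps.

*Step 1: Programs.* Give each processor a finite register. An *instruction* names one processor, a reward $f\in[-2,2]$ depending only on its register, and an update of that register using at most one fair coin. A *program* is a cyclic list of instructions.

To turn a program into an instance, let the state of a processor consist of its identity, the current position in the program, and its register. The position advances at every step. The named processor has workload $2-f$ and performs the update. The others have workload zero and keep their registers. Since the identity is part of the state, a single matrix $P$ describes all processors, and (A1) holds.

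We consider only joint states in which processor $i$ has identity $i$ and all positions agree. This set is closed under transitions. On it, the duration and the total work equal $2-f$, and the idle time equals $(r-1)(2-f)$. The last case reduces to the others on multiplying $K$ by $r-1$.

Take $K=1+2/(1-\beta)$ and $V=K-1-J^*$. By (2), an instruction acts backward on functions of the registers by

$$
V\longmapsto\max\{-1,\ f+\beta EV\}, \tag{8}
$$

where the expectation is over the update. The rewards used below belong to a finite set of rationals depending only on $\beta$. Multiplying the workloads and $K$ by a common denominator therefore gives integer data satisfying (A2), without changing the optimal actions.

*Step 2: Blocks.* We construct four kinds of blocks. In each calculation, assume that $|V|\le1$ at all register contents at the end of the block. The same bound will then hold at its beginning.

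A *local update* is one instruction with $f=0$. It maps $V$ to $\beta EV$.

A *payment* is one instruction with reward $(1-\beta)R$, where $R\in\{-1,0,1\}$ is stored in one register. It maps $V$ to $(1-\beta)R+\beta V$.

A *rectifier* depends on a bit $a$ determined by one register. It consists of two instructions with rewards $\beta a$ and $-a$, in that order, and no updates. By (8), it maps $V$ to $\beta^2V^+$ if $a=1$ and to $\beta^2V$ if $a=0$.

To construct a *copy*, let $a$ and $b$ be distinct register bits, possibly held by different processors. Let $G(a,b)$ consist of four instructions without updates, whose rewards in time order are

$$
-2\beta^4b,\qquad 2\beta^3a+\beta-\beta^3,\qquad -2\beta^2a+\beta^2-1,\qquad 2\beta b .
$$

Each reward depends on just one register. Put $Y=\max\{V+2b-2a,-1\}$. Applying (8) backward gives, successively,

$$
\beta(V+2b),\qquad \beta^2Y+\beta^2-1,\qquad \beta^3(Y+2a),\qquad \beta^4\max\{V,\,2a-2b-1\}.
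$$

Thus $G(a,b)$ yields $\beta^4$ when $(a,b)=(1,0)$ and $\beta^4V$ otherwise.

The copy block begins with an instruction of reward $-\tfrac12\beta^{6+4a}$. Its next instruction replaces $b$ by a fair coin, with reward zero. It then executes $G(b,a)$, followed by $G(a,b)$. These last eight instructions yield $\beta^8V$ when $b=a$ and $\beta^{4+4a}$ when $b\ne a$. Hence the whole block maps $V$ to

$$
-\tfrac12\beta^{6+4a}+\tfrac12\beta^2\big(\beta^8V|_{b=a}+\beta^{4+4a}\big)=\tfrac12\beta^{10}\,V|_{b=a}. \tag{9}
$$

Up to a constant factor, this is exactly the effect of the assignment $b:=a$.

*Step 3: The cycle.* Divide $z$ among the registers, at most $\lceil L/r\rceil$ bits to each. Processor 1 also holds $s$, the tag, and $O(\log N)$ scratch bits, including a one-bit buffer. To perform a sweep, treat each bit of $z$ in turn: copy it to the buffer, apply the automaton's transition by a local update, and copy the buffer back.

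When the registers hold a node $v=(g,\tau)$ and the scratch bits are zero, one cycle does the following.

1. It applies a rectifier, with $a=1$ if and only if $v$ is marked.
2. It performs the first sweep. Processor 1 can now determine $R(v)$. It can also describe each successor of $v$ by a tag and an index $k\in\{0,\dots,4\}$, where $\pi_0g=g$.
3. It makes the payment $(1-\beta)R(v)$.
4. It selects a successor with $\log_2D$ coin tosses and performs the corresponding second sweep, which changes nothing if $k=0$. It then stores the new $s$ and tag and clears the scratch bits.

Define the local updates arbitrarily on all other register contents. The cycle has $O(L)$ instructions, and its sequence of blocks does not depend on $v$.

The operator of a full cycle is a contraction and, by Step 2, preserves the set $\{|V|\le1\}$. Its fixed point therefore lies in this set, so the formulas of Step 2 apply to the true value function. At the beginning of a cycle, they give

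$$
V(v)=\beta^2\sigma_v\Big(\kappa_1\Big[(1-\beta)R(v)+\frac{\kappa_2}{D}\sum_{u\text{ successor of }v}V(u)\Big]\Big).
$$

Here $\kappa_1,\kappa_2\in(0,1]$ are independent of $v$ and are at least $2^{-O(L)}$. By positive homogeneity, $V/[\beta^2\kappa_1(1-\beta)]$ solves (5) with $\theta=\beta^2\kappa_1\kappa_2/D<1/D$.

*Step 4: The given state.* Let $x$ hold the node $(g^*,\mathsf{out})$ at the second instruction of the rectifier. There, stopping has value $-1$ in (8), while continuing has value $-1+\beta\kappa_1(1-\beta)H(g^*,\mathsf{out})$. Before the rescaling in Step 1, we thus have

$$
Q(x,1)-Q(x,0)=\beta\kappa_1(1-\beta)H(g^*,\mathsf{out}).
$$

Lemma 3.2 now gives the asserted equivalence, (A3), and (7).

A processor state is coded by $\lceil L/r\rceil+O(\log N)$ bits. Make unused codes absorbing, with workload zero. The workload and the at most two successors of each state can be written in time $N^{O(1)}$, which proves the bounds on $m$ and on the construction time. □

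*Proof of Theorem 3.1* For (a), we may assume that $\delta<1$. By the time hierarchy theorem, some language is decidable in time $O(2^{rn})$ but not in time $O(2^{(r-\delta/2)n})$. Apply Lemmas 3.1 and 3.3 with $L=r(n+n_0)$, for a sufficiently large constant $n_0$. An input of length $n$ is converted, in time $2^nn^{O(1)}$, into an equivalent instance satisfying (A1)–(A3) with $m\le2^nn^{O(1)}$.

A machine with running time $O(m^{r-\delta})$ would therefore decide the language in time

$$
2^nn^{O(1)}+2^{(r-\delta)n}n^{O(1)}=O\big(2^{(r-\delta/2)n}\big),
$$

which is a contradiction.

For (b), any language in EXPTIME is decided in fewer than $2^L$ steps, with $L\ge2$ polynomial in $n$. Taking $r=L$ in the same lemmas gives a polynomial-time reduction. Conversely, $J^*$ maximizes $\sum_xJ(x)$ subject to $J\le K$ and $J\le c+\beta P^{\otimes r}J$. This linear program has $m^r$ variables and can be solved in exponential time. □

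**Remark 3.4** For fixed $r$ and under (A1)–(A2), the linear program is solved in time $m^{O(r)}$. The optimal exponent is therefore of order $r$, and it is at least $r$. A logarithmic-cost random access machine can be simulated by a Turing machine with quadratic overhead [18]. For that model, Theorem 3.1 excludes time $O(m^{r/2-\delta})$.

## 4 Approximation and Related Models

This section examines how far the lower bound depends on exactness and on the form of the model. We begin with accuracy.

**Theorem 4.1** *Let $r$ be part of the input, and let $k$ be given in unary. Computing $J^*(x)$ within $2^{-k}$ can be done in polynomial space. It is PSPACE-hard, even under* (A1)–(A3).

*Proof* Since $0\le J^*\le K$, value iteration from zero has error at most $\beta^hK$ after $h$ steps. A polynomial $h$ suffices. The $h$th iterate at $x$ can be evaluated depth first in polynomial space, because all numbers involved have polynomial length.

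For hardness, take a quantified Boolean formula with $L\ge2$ variables and a conjunctive matrix of $q$ clauses. Its evaluation is PSPACE-complete [19]. Number the variables from the innermost quantifier outward, starting at $0$.

For each clause and each assignment $z$, introduce an input gate with the truth value of that clause at $z$. Introduce also gates $(s,z)$ of rank $s$, for $0\le s\le q+L$. The gate $(0,z)$ is true. For $1\le s\le q$, the gate $(s,z)$ is the conjunction of $(s-1,z)$ and clause $s$ at $z$. The gate $(q+i+1,z)$ applies the quantifier of variable $i$ to the two gates obtained from $(q+i,z)$ by setting bit $i$ to $0$ and to $1$.

With predecessors repeated as necessary and output $(q+L,0)$, this is a sweep circuit of polynomial size and rank. Apply Lemma 3.3 with $r=L$. If the formula is false, then $J^*(x)=K$. If it is true, then (7) gives $J^*(x)\le K-2^{-k_0}$ for a polynomially bounded $k_0$. Taking $k=k_0+2$ distinguishes the two cases. □

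The chains of Sect. 3 are periodic, and their costs are discounted. Neither feature is essential. Part (b) below covers the undiscounted formulation discussed in [3].

**Theorem 4.2** *With* (A1) *and* (A2) *dropped, the time lower bound and the EXPTIME-hardness of Theorem 3.1 hold in each of the following settings.*

(a) *The cost is the duration or the total work, $P$ is irreducible and aperiodic, and every row of $P^n$ is within $2^{-n}$ of the stationary distribution in total variation.*

(b) *The cost is the idle time, $\beta=1$, and every policy reaches a cost-free absorbing state w.p.1.*

*Proof* Put $\lambda=\beta2^{-r}$, and construct $(P,w,K,x)$ as in Lemma 3.3 with discount factor $\lambda$. The rewards are fixed polynomials in $\lambda$, so the workloads and the fee have $O(r)$ digits. On the closed set of Step 1, the saving $U=K-J^*$ is the unique solution of

$$
U=\max\{0,\ (1-\lambda)K-c+\lambda P^{\otimes r}U\}. \tag{10}
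$$

The second argument of the maximum is $Q(\cdot,1)-Q(\cdot,0)$.

Add a state $*$. From each old state, move to $*$ with probability $1/2$, and otherwise follow $P$. Let $K'$ be the new fee, specified below, and take $w(*)=\lceil K'\rceil+\max w$. Write $J'$ for the new optimal cost and $U'=K'-J'$.

For (a), let $*$ remain in place with probability $1/2$ and otherwise move to a uniformly chosen old state. The new matrix is irreducible and aperiodic. Every row gives mass $1/2$ to $*$, which yields the mixing bound by coupling. Whenever a processor is at $*$, the running cost is at least $K'$, so $J'=K'$. On the old closed set, it follows that

$$
U'=\max\{0,\ (1-\beta)K'-c+\lambda P^{\otimes r}U'\}.
$$

This is (10) if $K'=(1-\lambda)K/(1-\beta)$.

For (b), let $*$ move to a new absorbing state of workload zero. Every policy then leads to absorption w.p.1. From an old joint state, all processors move to $*$ together with probability $\lambda$, after which no idle time is incurred. If some but not all move to $*$, the idle time is at least $K'$, so $J'=K'$. Hence

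$$
U'=\max\{0,\ \lambda K'-c+\lambda P^{\otimes r}U'\}.
$$

This is (10) if $K'=(1-\lambda)K/\lambda$.

In both cases, the difference of the Q-values at $x$ is unchanged, and the matrix has $O(m)$ nonzero entries. The reductions in the proof of Theorem 3.1 therefore apply. □

Next, consider a general two-action model. Action $d=1$ now has no fee and does not end the problem. Instead, given the common action $d$, the processors move independently according to a matrix $P(d)$, and the duration is paid at every step. Here Lemma 3.1, combined with the standard game of justifying a circuit value, gives the exponent $r$ with a constant gap.

**Theorem 4.3** *In the two-action model, let the workloads be $0$ or $1$, and let both matrices satisfy* (A1). *For every $r\ge2$ and $\delta>0$, no machine distinguishes, in time $O(m^{r-\delta})$, between the following cases at the given state: some policy never incurs a cost; every policy has long-run average cost $1$.*

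*Proof* Use registers and a cyclic schedule as in Lemma 3.3. Give each processor an absorbing penalty state, which is its only state of workload $1$. An assignment $b:=a$ now takes one step: the holder of $b$ records the action, and the holder of $a$ enters its penalty state if the action differs from $a$. Sweeps are therefore performed correctly unless a penalty occurs.

The registers hold a gate and a claim about its value. A round begins with a sweep that writes $g^*$, after which the controller spells out, by its actions, a claim in $\Gamma_+$. At a gate $g$ that is not an input, with claim $\gamma$, it must spell out a pattern with $F_g(\vec\gamma)=\gamma$. Processor 1 then chooses $k\in\{1,\dots,4\}$ uniformly, and the round continues at $\pi_kg$ with claim $\gamma_k$. At an input, the claim is checked and a new round begins. Any violation sends processor 1 to its penalty state.

If the circuit accepts, truthful actions avoid all costs. If it rejects, every admissible initial claim is false. A false claim leads to a penalty or to another false claim with probability at least $1/4$. Each round thus produces a penalty with conditional probability at least $4^{-\rho(g^*)}$, so a penalty occurs w.p.1, and the average cost is $1$.

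The number of states and the construction time are bounded as in Lemma 3.3. The proof of Theorem 3.1(a) completes the argument. □

Finally, return to the discounted stopping model and allow countably many states. A *quasi-birth-and-death chain* has states $(y,n)$, with $y$ in a finite set and $n\ge0$ an integer. The level $n$ changes by at most one per step, and the law of the next $y$ and of this change depends only on $y$ and on whether $n=0$.

**Theorem 4.4** *There are a quasi-birth-and-death chain satisfying* (A1), *a workload depending only on $y$, and a fee $K$ such that the remapping problem with two processors has no computable optimal stationary deterministic policy.*

*Proof* For $b\in\{0,1\}$, let $E_b$ be the set of $e$ for which the $e$th Turing machine outputs $b$ on input $e$. By diagonalization, no computable set contains $E_1$ and is disjoint from $E_0$. By Minsky's simulation [20], there is a two-counter machine that, started with counters $(2^e,0)$, accepts for $e\in E_1$ and rejects for $e\in E_0$.

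Give each processor one counter, and give processor 1 the finite control. Steps 1 and 2 in the proof of Lemma 3.3 remain valid for countable registers, since all functions involved are bounded.

A cycle begins with a rectifier whose bit is initially $1$ and is then permanently set to $0$. The rest of the cycle simulates one machine step. The processors record their zero tests, processor 2's result is copied to processor 1, the counter instruction is copied back, and the counters are updated. When the machine first accepts or rejects, a single payment of $1-\beta$ or $-(1-\beta)$, respectively, is made. The simulation then idles. This program defines a chain of the required form.

Start at the second instruction of the first rectifier, with counters $(2^e,0)$. By (9), the value just after the rectifier is positive for $e\in E_1$ and negative for $e\in E_0$. Continuing is the only optimal action in the first case, and remapping is the only optimal action in the second. A computable optimal policy would separate $E_1$ from $E_0$. □

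## 5 Further Remarks

We have shown that independence and additive costs do not remove the curse of dimensionality from exact optimal stopping. The bound applies to every deterministic algorithm in the machine model of Sect. 2, whether it uses a table, an index, a decomposition, or a parametric representation. For randomized algorithms, we obtain only a conditional conclusion: a polynomial-time method with bounded error probability, with $r$ part of the input, would imply BPP = EXPTIME.

The construction also applies to discounted restless bandits in which one arm is activated per step and only its cost is paid. Regard the $r$ processors as arms that move according to $P$ whether or not they are activated. Activating the processor named by the current instruction costs its workload, and activating any other costs $K+1$. Add a two-state arm that costs $K$ on its first activation and nothing afterward. The optimal cost is then $J^*(x)$ for the total work. Deciding whether it is below $K$ is therefore EXPTIME-hard, even though the motion of only one arm is controlled.

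Two questions remain. The first is the exact exponent, which we have located only between $r$ and a constant multiple of $r$. The second concerns more structured workloads. Our chains carry internal memory beyond the workload, and the results do not cover workloads that are themselves simple random walks. A fast exact algorithm for that case would have to use the random walk structure, since independence alone does not suffice.
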